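# Aggregating Crowdsourced Labels Against Adversaries When Honest Workers Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many outputs of a label aggregation rule $k$ adversaries can change when nothing is assumed about the honest labels. For honest workers who never err, Jagabathula, Subramanian and Venkataraman bound this number by a constant times $U_k$, the sum of the $k$ largest degrees in an optimal semi-matching of the honest assignment graph. We ask whether the bound survives disagreement among honest workers, requiring only that each output be a label that someone gave to the task. It does, up to logarithmic factors. With $m$ tasks and $q$ possible labels, one polynomial-time rule achieves $O(U_k\log m\sqrt{\log q})$ on every graph, for every labeling and every $k$. On every graph, every rule suffers at least $(U_k-2k)/6$. The factor $\sqrt{\log q}$ is necessary. For large $m$, a rule can protect all but a small fixed fraction of the tasks exactly when $U_k/m$ is at most of order $1/\sqrt{\log q}$. When honest workers agree, the number of labels plays no role.

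**Keywords:** Crowdsourcing, Adversary, Semi-matching, Sensitivity

## 1. Introduction

Many crowdsourced tasks have no correct answer. Users who rate a restaurant or tag a post can differ in good faith, and they choose for themselves which items to label. An operator cannot score the output against a ground truth. It can still ask that a few fake accounts not move the output far from what the genuine users would have produced.

Jagabathula et al. (2016, Definition 11) define their *sophisticated adversaries* in these terms. The adversaries collude, see all honest labels, label as many tasks as they like, and try to make the outputs differ from those obtained in their absence. The analysis in that paper assumes that every honest label is correct. Its Theorem 15 then shows that aggregation by *hard penalties* confines $k$ adversaries to $d_1+\dots+d_{2k}$ tasks, where $d_1\ge d_2\ge\cdots$ are the degrees in an optimal semi-matching of the honest assignment graph. This is at most twice $U_k=d_1+\dots+d_k$.

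The definition makes sense for arbitrary honest labels, so it is natural to ask whether the theorem does too. Disagreement creates a new difficulty. When honest workers agree, it does not matter which of them decides a task, and a rule need only limit the tasks decided by adversaries. When they disagree, an adversary also does damage by moving a task from one honest worker to another. A rule that balances load across workers can pass such moves along long chains.

### 1.1 Main contributions

**Algorithmic contributions.** We introduce the *tempered-penalty* algorithm. It outputs each label with probability proportional to a negative power of its representative's penalty, and charges that probability back to the representatives. The solution of these circular conditions is the minimizer of a convex program. A second algorithm, for known $k$, adds phantom workers before solving the program.

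**Theoretical contributions.** Call a rule *valid* if it only outputs labels that were given to the task. Call the largest number of outputs that $k$ adversaries can change its *sway*. We prove the following.

1. *The benchmark is $U_k$.* On every graph, each valid rule has sway at least $(U_k-2k)/6$, and a rule that is told the honest graph achieves $U_k$ (Theorem 4).

2. *One rule nearly meets it everywhere.* Knowing neither the graph nor $k$, the tempered-penalty algorithm has sway $O(U_k\log m)$ for binary labels and $O(U_k\log m\sqrt{\log q})$ for $q$ labels (Theorem 5).

3. *Disagreement has an unavoidable price.* No valid rule has sway $O(U_k)$ for all graphs and label sets (Theorem 8). For large $m$, the largest ratio $U_k/m$ at which all but a small fixed fraction of the tasks can be protected is $\Theta(1/\sqrt{\log q})$ (Corollary 10).

4. *Binary labels.* The lower bound persists for weighted votes whose weights ignore the labels (Corollary 11). We also give one rule that has small sway on all graphs and exponentially small noise error on regular graphs (Corollary 12).

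We do not determine whether the factor $\log m$ is needed. For unrestricted rules on binary labels, the best ratio of sway to $U_k$ remains between a constant and $O(\log m)$.

### 1.2 Related Work

Three lines of work are relevant. We know of no earlier bound in terms of $U_k$ that allows arbitrary honest labels.

**Adversarial crowdsourcing.** The closest work is Jagabathula et al. (2014, 2016). From it we take the adversary model, the benchmark $U_k$, and the device of splitting a task into one copy per label. Steinhardt et al. (2016), Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) allow imperfect honest workers. They tie honest answers to an underlying truth and impose conditions on the assignment. Allouah et al. (2024) bound the effect of one voter on each item separately, using regularization toward a default score. A valid rule must follow a lone voter, so we bound the total effect over all items instead.

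**Stable matchings and load balancing.** Entropy-regularized assignments and their proportional form are well known; see Agrawal et al. (2018). Monotonicity of balanced loads under arrivals is used by Bernstein et al. (2019), and our Lemma 13 is a statement of that kind. Yoshida and Zhang (2025) use entropy regularization to obtain fractional matchings on $n$ vertices that move by $\tilde O(\sqrt n)$ when an edge is deleted. They also identify a flaw in the constant vertex-sensitivity bound claimed by Yoshida and Zhou (2021). Bender et al. (2026) study history-independent load balancing with randomly hashed choices. Our problem has an arbitrary graph, requires every task to be decided, and inserts many vertices of unbounded degree at once.

**Entropy and displacement.** Lemma 7 adapts the principle that a reversible random walk travels at most about the square root of time multiplied by entropy (Varopoulos, 1985; Carne, 1985). The Cauchy–Schwarz form we use is closest to that of Benjamini et al. (2015). Our lower bound averages over a hypercube of instances, as in the method of Assouad (1983).

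## 2. Setup

There are $m\ge2$ tasks and a set of $q\ge2$ labels. Each worker $i$ gives a label $\mathcal L_{it}$ to each task $t$ in some nonempty set. An *instance* is a finite set of workers, with their responses, in which every task is labeled at least once. Its *assignment graph* records who labeled what. We identify graphs that differ only in the names of workers.

**Worker model.** The honest workers $H$ form an instance, with assignment graph $\mathcal B$ and arbitrary labels. The adversaries $A$ are at most $k$ further workers, whose tasks and labels may depend on all of $H$. The rule sees $H\cup A$ and is not told who is honest.

**Definition 1 (Valid rule)** *A rule $R$ maps each instance $W$ to one probability distribution $R_t(W)$ on labels for each task $t$. It is valid if $R_t(W)$ is always supported on labels given to $t$ in $W$.*

For binary labels, validity says only that a consensus is respected. Plurality voting and weighted voting are valid for any $q$. Some condition is needed, since a constant rule cannot be influenced at all.

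Write $\operatorname{dist}(P,P')=\sum_t\operatorname{TV}(P_t,P'_t)$, where TV is total variation distance.

**Definition 2 (Sway)** *$\operatorname{Sway}(R,\mathcal B,k)$ is the supremum of $\operatorname{dist}(R(H),R(H\cup A))$ over all $H$ with assignment graph $\mathcal B$ and all $A$ with $|A|\le k$.*

However the outputs are sampled, the expected number that change is at least $\operatorname{dist}$. Conversely, the correlated rounding of Kleinberg and Tardos (2002) makes it at most $2\operatorname{dist}$, using a seed independent of the responses.

**The benchmark.** A *semi-matching* assigns each task to one worker who labeled it. It is *optimal* if the worker degrees minimize $\sum_i d_i(d_i+1)/2$ (Harvey et al., 2003). Let $d_1\ge d_2\ge\cdots$ be the degrees in an optimal semi-matching of $\mathcal B$, padded with zeros, and put $U_k=d_1+\dots+d_k$. Either $d_k\ge1$ or $U_k=m$, so $U_k\ge\min(k,m)$.

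For $S\subseteq H$, let $e(S)$ count the tasks whose honest workers all lie in $S$. These tasks are matched into $S$, and each degree after the $k$-th is at most $U_k/k$. Hence

$$e(S)\le U_k\,(1+|S|/k).\tag{1}$$

**Problem 1** *Is there a valid rule whose sway is $O(U_k)$ for every $\mathcal B$ and $k$? If not, how much must be lost?*

## 3. Aggregation Algorithms

### 3.1 Tempered Penalty

A *copy* is a pair $(t,c)$ such that some worker gave label $c$ to task $t$. A *fractional semi-matching* puts a weight $x_{it}\ge0$ on each edge of the observed assignment graph, with $\sum_ix_{it}=1$ for every $t$. It defines a probability for each copy and a penalty for each worker:

$$P_{tc}=\sum_{i:\,\mathcal L_{it}=c}x_{it},\qquad z_i=\sum_tx_{it}.$$

The penalties sum to $m$.

> **Algorithm 1** TEMPERED PENALTY
>
> 1. **Input:** an instance and an exponent $p>0$.
> 2. Find a fractional semi-matching minimizing $\sum_{t,c}P_{tc}\ln P_{tc}+p\sum_iz_i\ln z_i$.
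> 3. **Output:** label $c$ for task $t$ with probability $P_{tc}$.

The rule is valid. The objective is convex in $x$ and strongly convex in $P$, so $P$ can be computed to any prescribed precision in polynomial time. We state our results for the exact minimizer.

**Lemma 3 (Form of the solution)** *All minimizers have the same $P$ and $z$, and every $P_{tc}$ and $z_i$ is positive. Let $\lambda_{tc}$ be the least penalty among the workers who gave $c$ to $t$. Then copy $(t,c)$ sends weight only to workers with $z_i=\lambda_{tc}$, and*

$$P_{tc}=\lambda_{tc}^{-p}/Z_t,\qquad Z_t=\sum_c\lambda_{tc}^{-p}.$$

### 3.2 Padded Penalty

When $k$ is known, phantom workers can be used to cap the weight that an adversary attracts. This permits an exponent independent of $m$.

> **Algorithm 2** PADDED PENALTY
>
> 1. **Input:** an instance, a bound $k\le m$, and a target $\zeta\in(0,1/2]$.
> 2. Put $a=\zeta/4$, $p=4\log_2(q/a)$ and $M=\lceil2\sqrt p/a^2\rceil$.
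> 3. Add $Mk$ phantom workers who give a new label $\bot$ to every task, and run Algorithm 1.
> 4. **Output:** the resulting distributions, with the probability of $\bot$ on each task moved to any real label given to that task.

### 3.3 Connection with the hard-penalty algorithm

The hard-penalty algorithm charges a full unit for each copy of a disputed task, and the label whose representative has the smaller penalty wins. Algorithm 1 makes this comparison gradual. It also charges a copy only to the extent that the copy wins.

Charging for losing labels is harmful once honest workers disagree. Take $n$ honest workers who always answer $+1$. Give each one task that nobody else labels, and $n$ further tasks on each of which a separate single-task worker answers $-1$. Then $m=n(n+1)$ and $U_1=1$. Now let one adversary answer $-1$ on the $n$ undisputed tasks. Its hard penalty is $n$ and that of each opponent is $n+1$. It therefore overturns $n\approx\sqrt m$ consensus labels.

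## 4. Theoretical Results

All proofs are in the appendix.

### 4.1 Rules that know the honest graph

**Theorem 4 (The benchmark on each graph)** *For every $\mathcal B$ and $k$, every valid rule has*

$$\operatorname{Sway}(R,\mathcal B,k)\ge(U_k-2k)/6.$$

*For every $\mathcal B$, some valid rule has $\operatorname{Sway}(R,\mathcal B,k)\le U_k$ for all $k$.*

Thus $U_k$ is the right order on each graph whenever $U_k\ge3k$. The rule in the second statement is built from $\mathcal B$, which the operator of a public system does not know.

### 4.2 One rule for all graphs

**Theorem 5 (Sway of the tempered penalty)** *Let $s\ge1$ and $Q\ge\min(q,m)$, and let $R$ be Algorithm 1 with $p=s\log_2Q$. For every $\mathcal B$ and $k$,*

$$\operatorname{Sway}(R,\mathcal B,k)\le\big(12U_k+4m2^{-s}\big)\big(2+s\sqrt{3\ln Q}\big).$$

*In particular, $s=\log_2m$ gives*

$$\operatorname{Sway}(R,\mathcal B,k)\le16\big(2+\sqrt{3\ln Q}\,\log_2m\big)U_k.$$

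*With this $s$, if the honest workers agree on every task, then $\operatorname{dist}(R(H),R(H\cup A))\le16U_k$.*

The loss is $O(\log m)$ for binary labels. Taking $Q=m$, it is $O(\log^{3/2}m)$ for any label set. The last statement recovers the order of the bound of Jagabathula et al., for any number of labels.

The proof has two steps. Let $P,z$ be the solution on $H$ and $P',z'$ the solution on $H\cup A$. Let $\delta=\sum_{i\in A}z'_i$ be the weight captured by the adversaries. We first show that it is small.

**Lemma 6 (Direct effect)** *Under the hypotheses of Theorem 5, $\delta\le12U_k+4m2^{-s}$.*

We then bound the rearrangement that this weight causes among honest workers.

**Lemma 7 (Indirect effect)** *Let $p>0$ and let $H$ and $A$ be arbitrary. For every positive $D\ge\delta$ and every $\tau\in(0,1]$,*

$$\operatorname{dist}(P,P')\le\frac{2D}{\tau}+D\sqrt{3p\ln(1+\tau m/D)}.$$

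The dependence on $\sqrt p$ is the important feature. A bound linear in $p$ would give $\log q$ in Theorem 5 and would not match the lower bound below.

### 4.3 The price of disagreement

**Theorem 8 (No constant factor)** *Let $h\ge2$ be even, $q>2^{h^2}$ and $m\ge h^{h^2}$. There are an integer $k\le3m/h$ and a family of graphs, each with $U_k\le k$, such that every valid rule has*

$$\operatorname{Sway}(R,\mathcal B,k)\ge m/20$$

*for some $\mathcal B$ in the family.*

The rule may know $k$ and the family, use worker names, and take unlimited time. The ratio of its sway to $U_k$ is still at least $h/60$. This is $\Omega(\sqrt{\log q})$ for large $m$, and $\Omega(\sqrt{\log m/\log\log m})$ when the label set is unrestricted.

In the construction, tasks are the cells of a grid of side $h$ in dimension $h^2$, and workers sit at grid points. Each instance forces the outputs, on average, to lean toward one diagonal direction. Reversing one coordinate of that direction replaces only a $3/h$ fraction of the workers.

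The next result shows that the fraction $3/h$ has the right order.

**Theorem 9 (Sway of the padded penalty)** *There is an absolute constant $c>0$ such that Algorithm 2 has sway at most $\zeta m$ against $k$ adversaries on every graph with*

$$U_k\le\frac{c\,\zeta^4\,m}{\sqrt{\log(q/\zeta)}}.$$

Define the *tolerance* $\varepsilon^*(m,q,\zeta)$ as the supremum of the $\varepsilon$ with the following property: for each $k$, some valid rule has sway at most $\zeta m$ on all graphs with $U_k\le\varepsilon m$.

**Corollary 10 (Tolerance)** *Fix $0<\zeta<1/20$. For all $q\ge17$ and $m\ge q^{\log_2\log_2q}$,*

$$\varepsilon^*(m,q,\zeta)=\Theta\big(1/\sqrt{\log q}\big),$$

*with constants depending only on $\zeta$.*

If honest workers always agreed, Theorem 5 would give tolerance at least $\zeta/16$ for every $q$. The decay is therefore due entirely to disagreement.

### 4.4 Weighted votes on binary labels

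A *label-blind vote* computes a fractional semi-matching from the observed graph alone. It outputs $+1$ with probability equal to the weight of the workers who answered $+1$.

**Corollary 11 (Weights should depend on the labels)** *Take $h$, $m$, $k$ and the family of graphs from Theorem 8, with binary labels. Every label-blind vote has sway at least $m/20$ on some graph in the family. Algorithm 1 with $p=\log_2h$ has sway $O(m\log h/h)$ on all of them.*

Small sway does not by itself average out honest noise. For that purpose we sharpen a vote. Treat all workers as giving distinct labels, and let $x$ be the solution of Algorithm 1 with $p=(\log_2m)^2$. Given $\gamma\in(0,1]$, output $+1$ on task $t$ with probability $\frac12+\frac1{2\gamma}\sum_ix_{it}\mathcal L_{it}$, clipped to $[0,1]$.

**Corollary 12 (Robustness with accuracy)** *This rule is valid and has sway $O(\gamma^{-1}U_k\log^{3/2}m)$ on every graph. Suppose further that each honest worker labels $l$ tasks and each task has $r$ honest labels, which are independently correct with probability $\mu>(1+\gamma)/2$. Then, against any $k$ adversaries, the expected number of wrong outputs is at most*

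$$m\,e^{-r(2\mu-1-\gamma)^2/2}+O\big(\gamma^{-1}k\lceil l/r\rceil\log^{3/2}m\big).$$

## 5. Conclusions

The optimal semi-matching governs the power of sophisticated adversaries even when honest labels are arbitrary. One convex program comes within logarithmic factors of this benchmark on every graph. Part of the loss is inherent, and the tolerance decays as $1/\sqrt{\log q}$.

The main open question is whether the factor $\log m$ in Theorem 5 can be removed. We do not know the answer even for binary labels with two honest workers per task. We have not evaluated the algorithms on data.

## Appendix A. Proofs of the theorems

Both lower bounds use one observation. Suppose instances $H$ and $\tilde H$, with graphs $\mathcal B$ and $\tilde{\mathcal B}$, each contain at most $k$ workers absent from the other, and their common workers respond identically. Then $H\cup\tilde H$ is an attack on either one, so

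$$\operatorname{dist}(R(H),R(\tilde H))\le\operatorname{Sway}(R,\mathcal B,k)+\operatorname{Sway}(R,\tilde{\mathcal B},k).\tag{2}$$

### A.1 Proof of Lemma 3

A minimizer exists by compactness. The objective is strictly convex in $(P,z)$, which gives uniqueness.

Move a minimizer a fraction $\epsilon$ of the way toward the semi-matching that splits each task equally among its workers. Each zero coordinate of $(P,z)$ changes the objective by a positive multiple of $\epsilon\ln\epsilon$, plus $O(\epsilon)$. The other coordinates change it by $O(\epsilon)$. A zero coordinate would thus contradict minimality.

The objective is therefore differentiable at a minimizer. Its derivative in $x_{it}$ is $\ln(P_{tc}z_i^p)+1+p$, where $c=\mathcal L_{it}$. Among the edges of a task, every edge of positive weight minimizes this derivative. Within one copy, this says that weight goes only to workers of least penalty. Every copy has an edge of positive weight, so $P_{tc}\lambda_{tc}^p$ is the same for all copies of $t$. ∎

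### A.2 Proof of Theorem 4

**Part 1. Lower bound.** Fix a nonempty $S\subseteq H$ and split it into $\lceil|S|/k\rceil$ blocks of size at most $k$. Start with all workers giving one label $c$. One block at a time, replace its workers by new workers who have the same tasks and give a second label $c'$. The graph is always $\mathcal B$. By validity, the first and last outputs are at distance at least $e(S)$. So (2) gives

$$2\operatorname{Sway}(R,\mathcal B,k)\ge V:=\max_{S\ne\emptyset}\frac{e(S)}{\lceil|S|/k\rceil}.$$

It remains to show $3V\ge U_k-2k$. Fix an optimal semi-matching, and write $i\to j$ if $j$ labels a task matched to $i$. If $j$ is reachable from $i$, then $d_j\ge d_i-1$, since otherwise shifting tasks along a path lowers the cost. A set $S$ closed under $\to$ has $e(S)=\sum_{i\in S}d_i$.

If $d_k\ge1$, the closure of the top $k$ workers has at least $k$ members, each of degree at least $d_k-1$. Hence $V\ge k(d_k-1)/2$. This also holds trivially if $d_k=0$.

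Next take the closure of the workers of degree at least $d_k+2$. Its members have degree above $d_k$, so there are fewer than $k$ of them. Hence $V\ge U_k-k(d_k+1)$, which is trivial if the closure is empty. Adding twice the first bound to the second proves the claim.

**Part 2. Upper bound.** Fix an optimal semi-matching of $\mathcal B$. For task $t$, consider the observed workers whose task set equals that of the worker matched to $t$. Output the label of a uniformly random one. If there is none, output any label given to $t$.

Group the honest workers by task set. Suppose a group has $g$ members and $j$ adversaries share its task set. Each task matched into the group changes by at most $j/(g+j)\le\min(j,g)/g$. The group therefore contributes at most the sum of its $\min(j,g)$ largest degrees. The values of $j$ sum to at most $k$, so the total is at most $U_k$. ∎

### A.3 Proof of Lemma 6

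Write $U=U_k$. If $U<k$, then $U=m$ and the claim is trivial. Otherwise put

$$\theta=8U/k\ge8,\qquad\varphi(z)=\min\{1,(z/\theta)^s\}.$$

Call a worker in $H\cup A$ *heavy* if $z'_i>\theta/2$, or equivalently $\varphi(z'_i)>2^{-s}$. Call a copy heavy if $\lambda'_{tc}>\theta/2$. There are fewer than $m$ heavy workers, and different copies of a task have disjoint workers. So each task has at most $Q$ heavy copies. By Lemma 3,

$$\Phi:=\sum_{i\text{ heavy}}z'_i\varphi(z'_i)=\sum_t\sum_{c\text{ heavy}}P'_{tc}\,\varphi(\lambda'_{tc}).$$

Let $\lambda_t=\min_c\lambda'_{tc}$, the least penalty of any worker on $t$. For every copy, $P'_{tc}(\lambda'_{tc}/\lambda_t)^p=\lambda_t^{-p}/Z'_t\le1$. Since $s\le p$ and $\sum_cP'_{tc}=1$, Hölder's inequality gives

$$\sum_{c\text{ heavy}}P'_{tc}(\lambda'_{tc}/\lambda_t)^s\le Q^{s/p}=2.$$

Also $\varphi(\lambda'_{tc})\le\varphi(\lambda_t)(\lambda'_{tc}/\lambda_t)^s$. With $S_\xi=\{i\in H:\varphi(z'_i)>\xi\}$, we obtain

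$$\Phi\le2\sum_t\varphi(\lambda_t)\le2\sum_t\min_{i\in H\text{ on }t}\varphi(z'_i)=2\int_0^1e(S_\xi)\,d\xi.$$

For $\xi\le2^{-s}$, use $e(S_\xi)\le m$. For larger $\xi$, the set $S_\xi$ contains only heavy workers, and we use (1). Since $\sum_{i\text{ heavy}}\varphi(z'_i)\le2\Phi/\theta$,

$$\Phi\le2\Big(m2^{-s}+U+\frac Uk\cdot\frac{2\Phi}\theta\Big)=2m2^{-s}+2U+\frac\Phi2.$$

Thus $\Phi\le4U+4m2^{-s}$. Adversaries with penalty at most $\theta$ hold weight at most $k\theta=8U$, and the others hold at most $\Phi$. ∎

### A.4 Proof of Lemma 7

We first show that adversaries cannot raise an honest worker's penalty.

**Lemma 13** *For every $i\in H$, $z'_i\le z_i$. Moreover $\sum_{i\in H}(z_i-z'_i)=\delta$.*

**Proof** Suppose $\rho=\max_{i\in H}z'_i/z_i>1$, and let $S\subseteq H$ be the set of maximizers. Every copy present in $H$ has $\lambda'_{tc}\le\rho\lambda_{tc}$, so $Z'_t\ge\rho^{-p}Z_t$.

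Consider a copy $(t,c)$ that sends weight to some $i\in S$ under $x'$. Let $j$ be any worker to whom it sends weight under $x$. By Lemma 3,

$$z'_j\ge\lambda'_{tc}=z'_i=\rho z_i\ge\rho\lambda_{tc}=\rho z_j\ge z'_j.$$

Equality holds throughout. So $j\in S$, which means that $x$ sends all of $P_{tc}$ to $S$. Also $\lambda'_{tc}=\rho\lambda_{tc}$, which gives $P'_{tc}\le P_{tc}$. Summing over these copies yields $\sum_Sz'_i\le\sum_Sz_i$, contradicting $\rho>1$.

The second claim holds because both penalty vectors sum to $m$. ∎

**Step 1. Potentials.** Define

$$u_i=p\ln\frac{z_i}{z'_i}\quad(i\in H),\qquad w_{tc}=p\ln\frac{\lambda_{tc}}{\lambda'_{tc}},\qquad v_t=\ln\frac{Z'_t}{Z_t}.$$

For a copy created by the adversaries, put $w_{tc}=\infty$ and $P_{tc}=0$. By Lemma 13 all these quantities are nonnegative, and by Lemma 3

$$P_{tc}=P'_{tc}\,e^{v_t-w_{tc}}.\tag{3}$$

Since $\ln y\le y-1$, Lemma 13 also gives $\sum_{i\in H}z'_iu_i\le p\delta$.

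Let $i\in H$ and $c=\mathcal L_{it}$. If $x_{it}>0$, then $\lambda_{tc}=z_i$ and $\lambda'_{tc}\le z'_i$, so $w_{tc}\ge u_i$. If $x'_{it}>0$, then $\lambda'_{tc}=z'_i$ and $\lambda_{tc}\le z_i$, so $w_{tc}\le u_i$. Hence every bounded nondecreasing $g:[0,\infty]\to[0,\infty)$ satisfies

$$\sum_{t,c}P'_{tc}\,g(w_{tc})\le\sum_{i\in H}z'_i\,g(u_i)+\delta\,g(\infty),\tag{4}$$

$$\sum_{t,c}P_{tc}\,g(w_{tc})\ge\sum_{i\in H}z_i\,g(u_i).\tag{5}$$

**Step 2. Two test functions.** Put $\Lambda=\tau p$. Applying (4) to the function $\min(w,\Lambda)$ gives

$$\sum_{t,c}P'_{tc}\min(w_{tc},\Lambda)\le p\delta+\Lambda\delta\le2pD.\tag{6}$$

Now put $\eta=pD/m$ and $g(w)=\ln(1+\min(w,\Lambda)/\eta)$. Subtract (5) from (4), and use $z'_i\le z_i$. Since $\sum_c(P'_{tc}-P_{tc})=0$ for each $t$, we get

$$\sum_{t,c}(P'_{tc}-P_{tc})\big(g(w_{tc})-g(v_t)\big)\le\delta\,g(\infty)\le D\ln(1+\tau m/D).\tag{7}$$

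By (3), every term on the left is nonnegative.

**Step 3. Cauchy–Schwarz.** Put $f_{tc}=P'_{tc}-P_{tc}$. By (3), $\operatorname{dist}(P,P')$ is the sum of $f_{tc}$ over the copies with $w_{tc}>v_t$. By (6), those with $w_{tc}\ge\Lambda$ contribute at most $2D/\tau$.

Let $E$ be the set of copies with $v_t<w_{tc}<\Lambda$. On $E$, (3) and concavity of the logarithm give

$$f_{tc}\le P'_{tc}(w_{tc}-v_t)\le P'_{tc}(\eta+w_{tc})\big(g(w_{tc})-g(v_t)\big).$$

Multiply by $f_{tc}$, take square roots, and sum over $E$. Cauchy–Schwarz, (6) and (7) give

$$\Big(\sum_Ef_{tc}\Big)^2\le\sum_EP'_{tc}(\eta+w_{tc})\cdot\sum_Ef_{tc}\big(g(w_{tc})-g(v_t)\big)\le(\eta m+2pD)\,D\ln(1+\tau m/D).$$

Since $\eta m=pD$, the lemma follows. ∎

### A.5 Proof of Theorem 5

Apply Lemma 7 with $\tau=1$ and $D=12U_k+4m2^{-s}$, which is allowed by Lemma 6. We have $\ln(1+m/D)\le\ln(1+2^{s-2})\le s\ln2$. Hence $3p\ln(1+m/D)\le3s^2\ln Q$, which proves the first bound.

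For $s=\log_2m$, we have $D=12U_k+4\le16U_k$. If the honest workers agree, $R(H)$ outputs their common labels. All probability on other labels in $R(H\cup A)$ is charged to adversaries, so the distance is at most $\delta\le16U_k$. ∎

### A.6 Proof of Theorem 8

Put $N=h^2$, and suppose first that $m=h^N$.

**Part 1. The instances.** The tasks are the points of the box

$$T=\{\pm\tfrac12,\pm\tfrac32,\dots,\pm\tfrac{h-1}2\}^N.$$

We use as labels the $2^N$ vectors in $\{\pm1\}^N$ and the zero vector. There are two kinds of workers.

- The *grid worker* at $y\in\mathbb Z^N$ labels every task $t$ with $y-t\in\{\pm\frac12\}^N$, and gives it the label $2(y-t)$.
- The *private worker* of $t$ labels only $t$, and gives it the label $0$.

For $\sigma\in\{\pm1\}^N$, call $t$ *active* if $\langle\sigma,t\rangle\ge0$. The instance $H_\sigma$ has one worker for each task $t$. It is the grid worker at $t+\sigma/2$ if $t$ is active, and the private worker of $t$ otherwise.

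These workers are distinct, so $H_\sigma$ has a perfect matching. Its cost is $m$, the least possible, and a semi-matching with a degree above one costs more. Hence $U_k\le k$ for all $k$. The family consists of the graphs of the $H_\sigma$, and we set $k=3m/h$.

**Part 2. Neighboring instances share most workers.** Let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. We show that $|H_\sigma\setminus H_{\sigma^j}|\le k$.

For a task $t$, put $X=\sum_{i\ne j}\sigma_it_i$. If $X<-(h-1)/2$, then $t$ is inactive in both instances, and its private worker belongs to both.

Suppose $X>(h-1)/2$, and let $t'$ be obtained by adding $\sigma_j$ to coordinate $j$ of $t$. If $t'\in T$, then $t$ is active for $\sigma$ and $t'$ is active for $\sigma^j$. Since $t+\sigma/2=t'+\sigma^j/2$, the worker of $t$ again belongs to both instances.

So the worker of $t$ can be lost only if $t'\notin T$ or $|X|\le(h-1)/2$. For uniform $t$, the first event has probability $1/h$.

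For the second event, write $\sigma_it_i=\frac h4\xi_i+\omega_i$, where $\xi_i$ is the sign of $\sigma_it_i$. The $\xi_i$ are independent fair signs and are independent of the $\omega_i$. Given the $\omega_i$, the possible values of $X$ are spaced $h/2$ apart, so at most two satisfy $|X|\le(h-1)/2$. Each has probability at most

$$2^{-(N-1)}\binom{N-1}{\lfloor(N-1)/2\rfloor}\le\frac1{\sqrt N}=\frac1h.$$

The fraction of workers lost is therefore at most $3/h$.

**Part 3. Some neighboring instances have distant outputs.** Fix a valid rule $R$. Let $\beta_t(\sigma)\in[-1,1]^N$ be the mean of $R_t(H_\sigma)$.

Suppose a grid worker of $H_\sigma$ gives label $b$ to $t$. Then $t+b/2=\tilde t+\sigma/2$ for some active $\tilde t$. Taking the inner product with $\sigma$ gives

$$\langle\sigma,b\rangle\ge N-2\langle\sigma,t\rangle.$$

For inactive $t$ this is impossible, so validity forces $\beta_t(\sigma)=0$. For active $t$ all labels come from grid workers, so validity forces $\langle\sigma,\beta_t(\sigma)\rangle\ge N-2\langle\sigma,t\rangle$.

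For uniform $t$, the variable $\langle\sigma,t\rangle$ is symmetric, with variance $N(h^2-1)/12\le N^2/12$. Hence, for every $\sigma$,

$$\mathbb E_t\langle\sigma,\beta_t(\sigma)\rangle\ge\frac N2-\mathbb E_t|\langle\sigma,t\rangle|\ge\frac N2-\frac N{\sqrt{12}}\ge\frac N5.\tag{8}$$

On the other hand, for uniform $\sigma$ and any $t$ and $j$,

$$\mathbb E_\sigma[\sigma_j\beta_{t,j}(\sigma)]=\tfrac12\mathbb E_\sigma\big[\sigma_j\big(\beta_{t,j}(\sigma)-\beta_{t,j}(\sigma^j)\big)\big]\le\mathbb E_\sigma\operatorname{TV}\big(R_t(H_\sigma),R_t(H_{\sigma^j})\big).$$

Sum over $t$ and $j$ and compare with (8). Some $\sigma$ and $j$ must have $\operatorname{dist}(R(H_\sigma),R(H_{\sigma^j}))\ge m/5$. By Part 2 and (2), one of the two graphs has sway at least $m/10$.

**Part 4. General $m$.** Let $m_0$ be the largest multiple of $h^N$ not exceeding $m$, so $m_0>m/2$. Use $m_0/h^N$ disjoint copies of the construction with a common $\sigma$, and give each remaining task a private worker. Parts 2 and 3 apply to the $m_0$ tasks with $k=3m_0/h$. They give sway at least $m_0/10\ge m/20$. ∎

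### A.7 Proof of Theorem 9

We prove the conclusion whenever

$$U_k\le a^2m/(6M).\tag{9}$$

Since $M\le3\sqrt p/a^2$, the hypothesis implies (9) for a small enough absolute $c$. Note that $a\le1/8$ and $2^p=(q/a)^4$. Since $q/a\ge16$,

$$2^{-p}\le a/2,\qquad qM\le6\sqrt{\log_2(q/a)}\,(q/a)^2\le2^p.\tag{10}$$

Let $P$ and $P'$ be the solutions on $H$ and $H\cup A$, with the phantoms added to both. By Lemma 3, each phantom receives positive weight and so has the least penalty among phantoms. Thus the phantoms have a common penalty in each solution, which we call $\pi$ and $\pi'$.

**Part 1. The phantoms decide few tasks.** We claim that $\sum_tP_{t\bot}\le am$. Otherwise $\pi>am/(Mk)$, and $S=\{i\in H:z_i>\pi/2\}$ has fewer than $2Mk/a$ members. By (1) and (9),

$$e(S)\le3MU_k/a\le am/2.$$

Every task not counted by $e(S)$ has a copy with $\lambda_{tc}\le\pi/2$. For such a task $P_{t\bot}\le2^{-p}\le a/2$. So $\sum_tP_{t\bot}\le am$, a contradiction.

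**Part 2. The adversaries capture little weight.** We have $\pi'\le m/(Mk)$. Adversaries with penalty at most $2\pi'$ therefore hold weight at most $2m/M$. The others receive weight only from copies with $\lambda'_{tc}>2\pi'$. Each such copy has $P'_{tc}\le2^{-p}$, and each task has at most $q$ of them. By (10),

$$\delta\le2m/M+mq2^{-p}\le3m/M=:D.$$

**Part 3. The total change.** Apply Lemma 7, counting the phantoms as part of $H$, with $\tau=D/(am)=3/(aM)\le1$. It gives

$$\operatorname{dist}(P,P')\le2am+\frac{3m}M\sqrt{3p\ln(1+1/a)}\le2am+\frac{3\sqrt3}2a^{3/2}m\le3am.$$

Couple $P_t$ and $P'_t$ optimally. The final outputs agree whenever the two draws are equal and differ from $\bot$. By Part 1, the final distance is at most $3am+am=\zeta m$. ∎

### A.8 Proofs of the corollaries

**Corollary 10.** Theorem 9 gives the lower bound on $\varepsilon^*$. For the upper bound, let $h$ be the largest even integer with $2^{h^2}<q$. Then $h\ge2$ and $(h+2)^2\ge\log_2q$, so $h\ge\frac12\sqrt{\log_2q}$. Also $h^{h^2}\le q^{\log_2h}\le m$. Theorem 8 now gives $\varepsilon^*\le3/h\le6/\sqrt{\log_2q}$. ∎

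**Corollary 11.** The weights of a label-blind vote define a valid rule for any label set: on task $t$, output the label of a worker drawn with probabilities $x_{it}$. The proof of Theorem 8 gives $H$ and $A$ on which these outputs are at distance at least $m/20$. Mapping workers to labels cannot increase total variation, so $\sum_{i,t}(x'_{it}-x_{it})^+\ge m/20$, where $x_{it}=0$ for $i\in A$.

Now relabel each edge $+1$ if $x'_{it}>x_{it}$, and $-1$ otherwise. The weights are unchanged, and the binary outputs are at distance $\sum_{i,t}(x'_{it}-x_{it})^+$. This proves the first claim. The second is Theorem 5 with $Q=2$, $s=\log_2h$ and $U_k\le3m/h$. ∎

**Corollary 12.** Validity holds because $\gamma\le1$. With distinct labels we have $P=x$. Theorem 5 with $Q=m$ and $s=\log_2m$ then gives $\operatorname{dist}(x,x')=O(U_k\log^{3/2}m)$. On each task, the output probability changes by at most $1/\gamma$ times the total variation distance between the weights. This proves the bound on sway.

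On the regular honest graph, $x_{it}=1/r$ minimizes both sums in Algorithm 1, so it is the solution. Without adversaries, a task is surely correct if its average label has margin at least $\gamma$ toward the truth. By Hoeffding's inequality, this fails with probability at most $e^{-r(2\mu-1-\gamma)^2/2}$. For each realization of the honest labels, the adversaries add at most the sway to the expected number of errors.

It remains to bound $U_k$. Let $S$ be the closure, as in A.2, of a worker of degree $d_1$. Then $|S|(d_1-1)<e(S)\le|S|\,l/r$. Hence $d_1\le\lceil l/r\rceil$ and $U_k\le k\lceil l/r\rceil$. ∎
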